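# Overshooting the Hidden Target: When Rare Demand Has an Additive Price in Online Inventory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online inventory optimization (OIO), stock falls only when demand arrives. If a demand shock common to all products has probability at least $\mu$ in each round, the minimax regret is known to be $\widetilde\Theta(\sqrt{T/\mu})$. We ask whether the factor $\mu^{-1/2}$ comes from the rarity of the shocks or from their relation to later losses, and we show that rarity alone does not cause it. Suppose that shocks are observed and arrive at a constant rate, and that the losses are nonstationary with dependence range $m\le1/\mu$. Oblivious losses and independent rounds both have $m=1$. On every bounded convex capacity set, a deterministic algorithm with subgradient feedback has expected regret $7GD\sqrt{mT}$ plus a term polylogarithmic in $T$, where $G$ bounds the gradients and $D$ is the diameter. The order $\sqrt{mT}$ is optimal. For linear or fully observed losses, we determine the minimax regret in all parameters up to a logarithmic factor.

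The algorithms order past their hidden target. After a shock they extend the target's latest step by the factor $1/\mu$, which gives the implementation gap mean zero. When curvature makes the variance of this gap costly, the gap itself reveals the directions in which the learner can afford to slow down.

## 1 Introduction

The OIO model of Hihat et al. (2023) is online convex optimization (OCO) in which each action must dominate the stock left from the previous round. A learner who wants less of some product has to wait for demand. On a general convex capacity set it may have to wait for a *common shock*, a round in which all products sell.

Pineci and Xu (2026) determined the worst-case cost of this wait. They analyze hidden-target projection, in which an OCO algorithm moves a target freely and the nearest feasible point is ordered. If shocks have conditional probability at least $\mu$, a condition called uniformly probably positive demand (UPPD), the regret is $\widetilde O(\sqrt{T/\mu})$. They also prove a matching lower bound.

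In that lower bound the loss is redrawn at every shock and then held until the next one. Thus $1/\mu$ is both the time for which the learner is frozen and the time for which a shock influences the losses. These times can be very different. A promotion may occur once in a hundred days and affect sales for two. Which of them does the regret depend on?

The waiting time is the natural guess. Stock can be $1/\mu$ rounds out of date whatever the losses are, and hidden-target gradient descent does suffer $\Omega(\sqrt{T/\mu})$ regret on losses fixed in advance (Proposition 4.6). Nevertheless, when the shock rate is constant, the waiting time can be removed from the leading term.

| Method | Capacity set | Environment | Feedback | Static regret |
|---|---|---|---|---|
| Hihat et al. (2023) | general | UPPD | subgradient | $\widetilde O(\sqrt T/\mu)$ |
| Ichikawa et al. (2026) | linear | sell-out period $L_{\max}$ | subgradient | $\widetilde O(n^{1/4}\sqrt{L_{\max}T})$ |
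| Pineci and Xu (2026) | general | UPPD | subgradient | $\widetilde\Theta(\sqrt{T/\mu})$ |
| **Theorems 4.1, 4.3** | general | shock rate $\mu$, range $m$ | subgradient | $7\sqrt{mT}+\widetilde O(n^2/\mu^2)$ and $\Omega(\sqrt{mT})$ |
| **Corollary 4.5** | general | shock rate $\mu$, range $m$ | full | $\widetilde\Theta\big(\sqrt{mT}+\sqrt{\min\{n,\mu T\}}/\mu\big)$ |

*Table 1. Guarantees for $n$ products, with $G=D=1$ and constant shock size. The last two rows are in expectation and assume $m\le1/\mu\le T$.*

### 1.1 Our contributions

Let $z_t$ be the hidden target. We keep a second point $w_t$, the *aim*, which changes only at shocks. A shock in round $t$ moves it to $z_{t-1}+(z_t-z_{t-1})/\mu$. The signed gap $e_t=w_t-z_{t-1}$ then satisfies
$$\mathbb E[e_{t+1}\mid\mathcal F_{t-1}]=(1-\mu)e_t .$$
The target's movement has dropped out of the recursion. The gap is no shorter than under projection, but it is centered. This has four consequences.

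1. With subgradient feedback and arbitrary Lipschitz convex losses, the coefficient of $\sqrt T$ in the minimax regret is $\Theta(GD\sqrt m)$. The constants do not depend on $\mu$, the shock size or the dimension.
2. The shock rate can be learned at an additive cost.
3. With linear or fully observed losses, upper and lower bounds match at every horizon up to a logarithmic factor. For oblivious losses, the rate $\sqrt{T/\mu}$ returns when the number of products reaches the expected number of shocks.
4. Our two assumptions go beyond UPPD, and both are needed. If either the constant rate or the short range is dropped, the lower bound $\Omega(\sqrt{T/\mu})$ holds again.

### 1.2 Relation to prior work

**Inventory learning.** Hidden targets go back to Huh and Rusmevichientong (2009) and Shi et al. (2016). With i.i.d. losses, the target can be changed rarely, which limits the cost of carryover (Lyu et al., 2024). This does not suffice when the losses drift arbitrarily. For such losses, the best earlier bounds known to us are those in Table 1, even under our assumptions. We use the queue recursion of Pineci and Xu (2026) for feasibility, and their frozen segment in our lower bounds.

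**Learning with few updates.** If the learner may switch $S$ times at moments of its choice, the regret is $\Theta(T/\sqrt S)$ against adaptive adversaries (Chen et al., 2020). It is smaller against oblivious ones (Sherman and Koren, 2021), and Agarwal et al. (2023) obtain $\widetilde O(\sqrt T+\sqrt n\,T/S)$ with full information. This is the closest work to Theorem 4.4. We borrow its regularized Gibbs measures, also used by Gopi et al. (2022), and the idea of preserving a marginal law while switching rarely (Geulen et al., 2010). Those algorithms switch according to the current action and the losses. Here switching times are imposed, moves are limited by demand, and losses may depend on recent shocks. Qiao and Wu (2026) study update times chosen by an adversary. Hanna et al. (2023) obtain an additive price for randomly erased actions in stochastic bandits.

**Other borrowed tools.** Inverting a first-order lag is the lead compensation of classical control. We treat aims outside the capacity set as in Cutkosky and Orabona (2018), and we use the log-determinant potential of Hazan et al. (2007). Paying for perturbations with curvature is familiar from bandit convex optimization (Bubeck et al., 2017; Lattimore and György, 2023). Our regularizer has the form of an instrumental-variable moment criterion (Hansen, 1982).

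### 1.3 Notation and organization

The norm $\|\cdot\|$ and the projection $\operatorname{Proj}$ are Euclidean, and $\|x\|_A^2=x^\top Ax$. Between vectors, $\succeq$ and $(\cdot)^+$ are coordinatewise. Between matrices, $\succeq$ is the semidefinite order. We write $p(f)$ for the integral of $f$ against a signed measure $p$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides powers of $\log(nT)$. Throughout, $T\ge3$.

Section 2 gives the model, Section 3 the overshooting rule, and Section 4 the guarantees. Section 5 concludes. All proofs are in the appendix.

## 2 Model and hidden-target projection

### 2.1 The OIO model

The initial stock is $x_1=0$. In round $t=1,\dots,T$:

1. The learner picks $y_t\in J_t:=\{y\in\mathcal Y:y\succeq x_t\}$.
2. A demand $d_t\in\mathbb R^n_+$ and a loss $\ell_t$ are realized. The next stock satisfies $0\preceq x_{t+1}\preceq(y_t-d_t)^+$.
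3. The learner pays $\ell_t(y_t)$ and observes $x_{t+1}$ and some $g_t\in\partial\ell_t(y_t)$.

Under *full information* it also observes $\ell_t$. Regret against a fixed $u\in\mathcal Y$ is $R_T(u)=\sum_t(\ell_t(y_t)-\ell_t(u))$, and we bound $\sup_u\mathbb ER_T(u)$. For losses fixed in advance, this is the expected regret against the best level in hindsight.

**Assumption 2.1 (Convexity and bounds).** The set $\mathcal Y\subseteq\mathbb R^n_+$ is compact and convex, with diameter $D>0$. Each $\ell_t$ is convex and $G$-Lipschitz on $\mathcal Y$, and $\|g_t\|\le G$.

### 2.2 Calibrated shocks and dependence range

The environment is adapted to a filtration $(\mathcal F_t)$ that is trivial for $t\le0$ and independent of the learner's private randomness. The observations $x_{t+1}$ and $g_t$ are $\mathcal F_t$-measurable functions of $y_1,\dots,y_t$.

**Assumption 2.2 (Calibrated shocks).** After round $t$ the learner observes an $\mathcal F_t$-measurable $\xi_t\in\{0,1\}$. For constants $\mu\in(0,1]$ and $\rho\in(0,D]$,
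$$\mathbb P(\xi_t=1\mid\mathcal F_{t-1})=\mu,\qquad \min_i d_{t,i}\ge\rho\,\xi_t .$$

Demand is otherwise unrestricted. The indicator can mark a store-wide event, which is how Pineci and Xu (2026, Appendix C) interpret $\mu$. For i.i.d. demand one can take $\xi_t=\mathbf 1\{\min_id_{t,i}\ge\rho\}$, which sales data reveal when $\mathcal Y\subseteq[\rho,\infty)^n$.

**Assumption 2.3 (Dependence range $m$).** For a known integer $m\ge1$, all $t$ and all $y,y'\in\mathcal Y$, the conditional mean $\mathbb E[\ell_t(y)-\ell_t(y')\mid\mathcal F_{t-m}]$ is nonrandom.

By Lipschitz continuity, this almost surely holds for all $y,y'$ at once. The mean losses may change arbitrarily with $t$. Every deterministic loss sequence has $m=1$. So do newsvendor losses with independent, non-identically distributed rounds and arbitrary deterministic cost coefficients. A promotion that affects demand for the following $m-1$ days gives range $m$.

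Dividing quantities of stock by $D$ and losses by $GD$ gives $G=D=1$ and $\rho\le1$. We use these units except where $G$ and $D$ are displayed.

### 2.3 The projection layer

Our algorithms propose points $v_t\in\mathcal Y$ and order $y_t=\operatorname{Proj}_{J_t}(v_t)$. For any such sequence, Proposition 3.1 of Pineci and Xu (2026) states that $q_t:=\|y_t-v_t\|$ satisfies
$$q_{t+1}\le\big[q_t+\|v_{t+1}-v_t\|-\min_id_{t,i}\big]^+. \tag{1}$$
Set $B:=\lceil2\mu^{-1}\log T\rceil$, and let $\mathcal E$ be the event that every $B$ consecutive rounds contain a shock. Then $B\ge2/\mu$ and $(1-\mu)^B\le T^{-2}$, so $\mathbb P(\mathcal E^c)\le1/T$.

## 3 The centered gap

### 3.1 Overshooting

Fix a starting round $s$, and let the target $z_t$ be $\mathcal F_{t-1}$-measurable for $t\ge s$. By convention, $z_t=w_t=z_s$ for $t\le s$. Write $\delta_t=z_t-z_{t-1}$. Given an overshoot factor $\omega$, define for $t\ge s$
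$$w_{t+1}=\begin{cases}z_{t-1}+\omega\delta_t,&\xi_t=1,\\ w_t,&\xi_t=0,\end{cases} \tag{2}$$
and put $e_t:=w_t-z_{t-1}$. The rule does not use $z_{t+1}$, since the loss of round $t$ may depend on $\xi_t$.

**Lemma 3.1 (Centered gap).** Let $1\le\omega\le B/2$, and suppose $\|\delta_t\|\le c$ for all $t$ in some norm. In that norm, for $t\ge s$ and conditionally on $\mathcal F_{s-1}$:

(i) $\mathbb E[e_{t+1}\mid\mathcal F_{t-1}]=(1-\mu)e_t+(\mu\omega-1)\delta_t$.

(ii) $\mathbb E\|w_{t+1}-w_t\|\le(1+2\mu\omega)c$ and $\mathbb E\|e_t\|^2\le(2cB)^2$.

(iii) On $\mathcal E$, $\|e_t\|\le2cB$ and $\|w_{t+1}-w_t\|\le2cB\xi_t$.

The choice $\omega=1$ returns to the target at each shock, and by (i) it trails the target on average. The choice $\omega=1/\mu$ removes this drift. By (ii), the aim still moves at most $3c$ per round in expectation, so the last $m$ rounds contribute only $O(mc)$ to the gap. A loss of range $m$ can be correlated only with this recent part.

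### 3.2 Curvature pays for the variance

Centering would suffice for linear losses on an unconstrained domain. Near a kink of the loss or the boundary of $\mathcal Y$, however, a centered gap of length $c/\mu$ can cost order $c/\mu$ per round. The learner has to slow down in the directions where this happens, and it sees only one subgradient per round, at a point that is usually frozen.

To find those directions we keep the slack that linearization normally discards. Let $v_t=\operatorname{Proj}_{\mathcal Y}(w_t)$ and, with $0/0=0$,
$$\tilde g_t:=g_t+\frac{w_t-v_t}{\|w_t-v_t\|}. \tag{3}$$
Then $\|\tilde g_t\|\le2$. For a comparator $u$, put
$$r_t(w):=\ell_t(\operatorname{Proj}_{\mathcal Y}w)-\ell_t(u),\qquad b_t:=\langle\tilde g_t,w_t-u\rangle-r_t(w_t).$$
The function $r_t$ is $1$-Lipschitz and $|r_t|\le1$.

**Lemma 3.2 (Regret with slack).** In every round,
$$\ell_t(y_t)-\ell_t(u)\le\langle\tilde g_t,w_t-u\rangle-|b_t|+5q_t .$$

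The learner can compute $\langle\tilde g_t,w_t-u\rangle=r_t(w_t)+b_t$ for every $u$. The first summand is Lipschitz in $w_t$, so it is nearly uncorrelated with the delayed gap $e_{t-m+1}$. Any large observed correlation must therefore come from $b_t$, which lowers the regret against $u$. The learner can spend this saving on a quadratic penalty at $u$. The Hessian of the penalty then shortens its steps in the directions where the gap has been costly.

## 4 Optimal guarantees

### 4.1 Subgradient feedback and the optimal dependence on $m$

Let $\Gamma:=B(n\log T+D/\rho)$. In normalized units, set
$$\lambda=\max\{\sqrt{32mT},\,8(\Gamma^2T)^{1/3}\},\qquad K=\lceil\sqrt{\lambda T}\rceil,\qquad \kappa=4B/\sqrt\lambda .$$
Split the horizon into windows $I_1,\dots,I_N$ of length $K$, the last possibly shorter.

> **Algorithm 1 (Overshooting hidden target).** Start with any $z_1\in\mathcal Y$ and $A_1=\lambda I$. For each window $I_k=\{s,\dots,s'\}$:
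>
> 1. Restart rule (2) at $s$ with $\omega=1/\mu$. Within this window, $z_t$ and $w_t$ stand for $z_s$ when $t\le s$.
> 2. For $t\in I_k$, order $y_t=\operatorname{Proj}_{J_t}(\operatorname{Proj}_{\mathcal Y}w_t)$. Compute $\tilde g_t$ by (3), $w_{t+1}$ by (2), and
> $$z_{t+1}=\arg\min_{z\in\mathcal Y}\ \langle\tilde g_t,z\rangle+\tfrac12\|z-z_t\|_{A_k}^2 .$$
> 3. With $a_t:=A_k^{1/2}e_{t-m+1}/\kappa$, form the quadratic
> $$h_k(z):=\frac1{8K}\Big\|\sum_{t\in I_k}\langle\tilde g_t,w_t-z\rangle\,a_t\Big\|^2 .$$
> 4. Set $A_{k+1}=A_k+\nabla^2h_k$. Replace $z_{s'+1}$ by the minimizer over $\mathcal Y$ of $\frac12\|z-z_{s'+1}\|_{A_k}^2+h_k(z)$.

The algorithm is deterministic and needs only linear algebra and convex quadratic minimization over $\mathcal Y$ and $J_t$.

**Theorem 4.1 (Subgradient feedback).** Under Assumptions 2.1–2.3 with $m\le1/\mu$, Algorithm 1 satisfies, for every $u\in\mathcal Y$,
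$$\mathbb ER_T(u)\le GD\Big(6\sqrt{mT}+25(\Gamma^2T)^{1/3}\Big)\le7GD\sqrt{mT}+O\big(GD\,\Gamma^2/m\big).$$

For $m=1$ the leading term has the order of OCO without carryover. For fixed $n$ and $D/\rho$, the term $(\Gamma^2T)^{1/3}$ is smaller than $\sqrt{T/\mu}$ by a factor $(\mu T)^{1/6}$, up to logarithms. The improvement therefore begins after polylogarithmically many shocks.

**Corollary 4.2 (Unknown shock rate).** In the setting of Theorem 4.1, suppose only a positive lower bound $\mu_0\le\mu$ is known, and compute $B$ and $\Gamma$ from $\mu_0$. Then a deterministic algorithm has $\mathbb ER_T(u)=O\big(GD(\sqrt{mT}+\Gamma^2)\big)$.

For the lower bound, define
$$\Psi:=\min\Big\{T,\ \sqrt{mT}+\frac{\sqrt{\min\{n,\mu T\}}}{\mu}+\frac{D}{\rho\mu}\Big\}.$$

**Theorem 4.3 (Lower bound).** Let $n\ge2$, $m\le1/\mu\le T$ and $\rho\le D$. There is a capacity set of diameter $D$ in $\mathbb R_+^n$ with the following property. For every randomized full-information algorithm, some environment with linear losses satisfies Assumptions 2.1–2.3 and forces $\sup_u\mathbb ER_T(u)=\Omega(GD\,\Psi)$. On a segment, one can force $GD\sqrt{mT}/46$.

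**Proof idea.** A loss of range $m$ can keep a random sign for $m$ rounds and vanish as soon as a shock frees the learner. This gives $\sqrt{mT}$. An oblivious adversary cannot react in this way, but it can surprise the learner once in each dimension, for $1/\mu$ rounds each time. The last term is the time needed to cross the capacity set.

Fix all parameters except $T$, with $n\ge2$ and $m\le1/\mu$. By Theorems 4.1 and 4.3, the minimax regret on the worst capacity set lies between $GD\sqrt{mT}/46$ and $(6+o(1))GD\sqrt{mT}$. For $m>1/\mu$, the lower bound at range $\lfloor1/\mu\rfloor$ meets the upper bound of Pineci and Xu (2026) up to logarithms.

### 4.2 Full information and the finite-horizon minimax rate

With full information, the target can be a probability distribution. Expected loss is linear in the distribution, so curvature needs no treatment. Fix $y^0\in\mathcal Y$. With respect to Lebesgue measure on the affine hull of $\mathcal Y$, let
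$$p_t(dy)\propto\exp\Big(-\beta\Big[\tfrac\lambda2\|y-y^0\|^2+\sum_{j<t}\ell_j(y)\Big]\Big)\mathbf 1\{y\in\mathcal Y\}\,dy,\qquad p_0=p_1 .$$
The parameters in this subsection are
$$Z=\frac{(\sqrt n+D/\rho)\log(nT)}{\mu},\qquad\lambda=\max\{\sqrt{8mT},\,40Z\},\qquad\beta=\frac{\lambda\mu^2}{16\log T}.$$

> **Algorithm 2 (Overshooting in distribution).** Draw $v_1\sim p_1$. In round $t$, order $y_t=\operatorname{Proj}_{J_t}(v_t)$. If $\xi_t=0$, keep $v_{t+1}=v_t$. If $\xi_t=1$, draw $v_{t+1}$ from the normalized positive part of
> $$\pi_t:=p_{t-1}+(p_t-p_{t-1})/\mu .$$

**Theorem 4.4 (Full information).** Under Assumptions 2.1–2.3, Algorithm 2 satisfies $\mathbb ER_T(u)\le GD(3\sqrt{mT}+23Z)$ for every $u\in\mathcal Y$.

**Corollary 4.5 (Minimax regret).** In the parameter range of Theorem 4.3, the full-information minimax regret on the worst capacity set is between $\Omega(GD\,\Psi)$ and $O(GD\,\Psi\log(nT))$. The same holds for linear losses with gradient feedback.

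### 4.3 Overshooting and both assumptions are needed

Hidden-target gradient descent does not benefit from our assumptions. The range $\eta\le\mu/2$ below contains the constant stepsizes of Pineci and Xu (2026) at failure probability $1/T$.

**Proposition 4.6 (Projection without overshooting).** Let $\mu\le1/2$ and $T\ge2/\mu$. There is a two-product system with calibrated shocks and $G=D=\rho=1$ on which the following holds. For every initial target and constant stepsize $\eta\in(0,\mu/2]$, hidden-target projection with online gradient descent has $\sup_u\mathbb ER_T(u)\ge\sqrt{T/\mu}/128$ on some deterministic sequence of linear losses.

The lower-bound instance of Pineci and Xu (2026) has calibrated shocks, so Assumption 2.3 cannot be dropped. Nor can the equality in Assumption 2.2 be relaxed to an inequality.

**Proposition 4.7 (Uncalibrated shocks).** Let $T\ge1/\mu$. On the set $\{y\in\mathbb R^2_+:y_1+y_2=1\}$, every algorithm has $\sup_u\mathbb ER_T(u)=\Omega(\sqrt{T/\mu})$ for some deterministic linear losses with $G=1$ and some independent demands $d_t=\xi_t(1,1)$ with $\mathbb P(\xi_t=1)\ge\mu$.

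## 5 Conclusion

When shocks are observed and arrive at a constant rate, the coefficient of $\sqrt T$ is governed by $\min\{m,1/\mu\}$. If the losses forget a shock quickly, the waiting time has only an additive price. The learner achieves this by making the stock agree with the hidden target on average.

The additive term is determined here only for linear or fully observed losses. For general convex losses with subgradient feedback, and with $m=1$ and $\rho=D$, our bounds leave it between $\sqrt n/\mu$ and $\widetilde O(n^2/\mu^2)$. Our guarantees are in expectation and require a known $m$. Adaptation to $m$ and an extension to dynamic regret remain open.

## A Omitted proofs from Section 3

### A.1 Proof of Lemma 3.1

Rule (2) gives
$$e_{t+1}=(1-\xi_t)(e_t-\delta_t)+\xi_t(\omega-1)\delta_t,\qquad w_{t+1}-w_t=\xi_t(\omega\delta_t-e_t).$$
Both $e_t$ and $\delta_t$ are $\mathcal F_{t-1}$-measurable, so the first identity gives (i).

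Let $\alpha_t$ be the length of the shock-free run in $\{s,\dots,t-1\}$ that ends at $t-1$. Induction from $e_s=0$ gives
$$\|e_t\|\le c(\omega+\alpha_t),\qquad\text{hence}\qquad\|w_{t+1}-w_t\|\le c\,\xi_t(2\omega+\alpha_t).$$
Since $\mathbb P(\alpha_t\ge j)\le(1-\mu)^j$, we have $\mathbb E\alpha_t\le1/\mu$ and $\mathbb E\alpha_t^2\le2/\mu^2\le B^2$. Also $\xi_t$ is independent of $\alpha_t$. This proves (ii). On $\mathcal E$ we have $\alpha_t<B$, which proves (iii). ∎

### A.2 Proof of Lemma 3.2

The projection property gives $\langle w_t-v_t,v_t-u\rangle\ge0$. Also $\langle g_t,w_t-v_t\rangle\ge-\|w_t-v_t\|$. Therefore
$$\langle\tilde g_t,w_t-u\rangle\ge\langle g_t,v_t-u\rangle\ge\ell_t(y_t)-\ell_t(u)-q_t\ge r_t(w_t)-2q_t .$$
Thus $b_t\ge-2q_t$, which implies $-b_t\le-|b_t|+4q_t$. Substitute this into
$$\ell_t(y_t)-\ell_t(u)\le r_t(w_t)+q_t=\langle\tilde g_t,w_t-u\rangle-b_t+q_t .\qquad∎$$

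## B Omitted proofs from Section 4

### B.1 Proof of Theorem 4.1

Write $Q=(\Gamma^2T)^{1/3}$. If $\lambda>T$, the first bound follows from $R_T(u)\le T<\lambda$. So assume $\lambda\le T$. Then $\Gamma\le T$, and
$$\lambda\ge8\Gamma\ge8B/\rho,\qquad K\le\min\{T,2\sqrt{\lambda T}\},\qquad NK\le2T,\qquad N\le2\sqrt{T/\lambda}.$$

Since $A_k\succeq\lambda I$ and $\|\tilde g_t\|\le2$, within window $k$ we have $\|\delta_t\|_{A_k}\le2/\sqrt\lambda$ and $\|\delta_t\|\le2/\lambda$. The matrix $A_k$ is known when the window starts, so Lemma 3.1 applies in both norms. In particular,
$$\mathbb E\|a_t\|^2\le1,\qquad\text{and}\qquad\|a_t\|\le1\ \text{ on }\mathcal E. \tag{4}$$
Every aim lies within $2\omega/\lambda\le B/\lambda\le1/8$ of $\mathcal Y$, so $|b_t|\le4$.

We apply Lemma 3.2 with the decomposition
$$w_t-u=(z_t-u)+e_{t-m+1}+(w_t-w_{t-m+1})+(z_{t-m}-z_t). \tag{5}$$
Earlier indices are always read with the convention of the window containing $t$.

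**Step 1: recent movement.** The last two terms of (5) contribute at most
$$M:=2\sum_t\big(\|w_t-w_{t-m+1}\|+\|z_t-z_{t-m}\|\big).$$
By Lemma 3.1(ii),
$$\mathbb EM\le2T\big(3(m-1)+m\big)\frac2\lambda=\frac{(16m-12)T}\lambda. \tag{6}$$

**Step 2: target regret.** Within window $k$, the usual projected-gradient inequality gives
$$\langle\tilde g_t,z_t-u\rangle\le\tfrac12\|z_t-u\|_{A_k}^2-\tfrac12\|z_{t+1}-u\|_{A_k}^2+2/\lambda .$$
At the end of the window, the target $z^-$ is replaced by the minimizer $z^+$ over $\mathcal Y$ of a nonnegative quadratic with Hessian $A_{k+1}$. First-order optimality gives
$$\tfrac12\|z^+-u\|^2_{A_{k+1}}\le\tfrac12\|z^--u\|_{A_k}^2+h_k(u).$$
Telescoping,
$$\sum_t\langle\tilde g_t,z_t-u\rangle\le\frac\lambda2+\frac{2T}\lambda+\sum_kh_k(u). \tag{7}$$

**Step 3: the slack pays for the penalties.** Let $S_k=\sum_{t\in I_k}r_t(w_t)a_t$. On $\mathcal E$, (4) and $|b_t|\le4$ give
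$$h_k(u)=\frac1{8K}\Big\|S_k+\sum_{t\in I_k}b_ta_t\Big\|^2\le\frac{\|S_k\|^2}{4K}+\sum_{t\in I_k}|b_t|. \tag{8}$$

To bound $S_k$, put $Y_t=r_t(z_{t-2B})a_t$. On $\mathcal E$,
$$\|w_t-z_{t-2B}\|\le\|e_t\|+\|z_{t-1}-z_{t-2B}\|\le8B/\lambda .$$
As $r_t$ is $1$-Lipschitz, $\|S_k\|\le\|\sum_{t\in I_k}Y_t\|+8KB/\lambda$ on $\mathcal E$.

Take $t',t\in I_k$ with $t'<\tau:=t-2B$. The vector $a_t$ is $\mathcal F_{t-m}$-measurable, while $z_\tau$ and $Y_{t'}$ are $\mathcal F_{\tau-1}$-measurable. Let $\bar r_t(w)=\mathbb E r_t(w)$ for nonrandom $w$. Condition first on $\mathcal F_{t-m}$ using Assumption 2.3, and then iterate Lemma 3.1(i):
$$\mathbb E[Y_t\mid\mathcal F_{\tau-1}]=\bar r_t(z_\tau)\,\mathbb E[a_t\mid\mathcal F_{\tau-1}]=\bar r_t(z_\tau)\,(1-\mu)^{2B-m+1}A_k^{1/2}e_\tau/\kappa .$$
Since $m\le B$, Lemma 3.1(ii) and Cauchy–Schwarz give $\mathbb E\langle Y_{t'},Y_t\rangle\le T^{-2}$. There are at most $K(4B+1)$ ordered pairs with $|t-t'|\le2B$, and by (4) each contributes at most $1$. Hence
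$$\mathbb E\Big\|\sum_{t\in I_k}Y_t\Big\|^2\le K(4B+1)+1\le5KB. \tag{9}$$
It follows that
$$\sum_k\frac{\mathbb E[\mathbf 1_{\mathcal E}\|S_k\|^2]}{4K}\le\frac N{4K}\Big(10KB+\frac{128K^2B^2}{\lambda^2}\Big)\le5B\sqrt{\frac T\lambda}+\frac{64B^2T}{\lambda^2}. \tag{10}$$

**Step 4: the penalties limit the cost of the gap.** Work on $\mathcal E$, and let $X_k=\sum_{t\in I_k}\tilde g_ta_t^\top$. Then
$$\sum_{t\in I_k}\langle\tilde g_t,e_{t-m+1}\rangle=\kappa\operatorname{tr}(A_k^{-1/2}X_k),\qquad\nabla^2h_k=\frac{X_kX_k^\top}{4K}\preceq|I_k|\,I .$$
Put $\theta_k=\|A_k^{-1/2}X_k\|_F^2/(4K)$. We have $\det A_{k+1}\ge(1+\theta_k)\det A_k$ and $A_{N+1}\preceq(\lambda+T)I$. Thus
$$\sum_k\min\{1,\theta_k\}\le2\sum_k\log(1+\theta_k)\le2n\log T .$$

The trace above is at most $2K/\sqrt\lambda\le4\sqrt T$ by (4). It is also at most $2\sqrt{nK\theta_k}$. Use the first bound when $\theta_k>1$ and the second otherwise. By Cauchy–Schwarz, the traces sum to at most
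$$8n\sqrt T\log T+2\sqrt{nKN\cdot2n\log T}\le12n\sqrt T\log T .$$
Therefore
$$\sum_t\langle\tilde g_t,e_{t-m+1}\rangle\le48Bn\log T\,\sqrt{T/\lambda}. \tag{11}$$

**Step 5: feasibility.** On $\mathcal E$ and within a window, Lemma 3.1(iii) gives $\|v_{t+1}-v_t\|\le4B\xi_t/\lambda\le\rho\xi_t/2$. By (1), $q_{t+1}\le[q_t-\rho\xi_t/2]^+$. Each window starts with $q_s\le1$, so $q_t$ vanishes after at most $B\lceil2/\rho\rceil\le3B/\rho$ of its rounds. Hence
$$\sum_tq_t\le3NB/\rho\le6(B/\rho)\sqrt{T/\lambda}. \tag{12}$$

**Conclusion.** On $\mathcal E$, sum Lemma 3.2 over $t$ and apply (5), (7), (8), (11) and (12). The terms $|b_t|$ cancel, leaving
$$R_T(u)\le\frac\lambda2+\frac{2T}\lambda+M+\sum_k\frac{\|S_k\|^2}{4K}+48\Gamma\sqrt{\frac T\lambda}.$$
The event $\mathcal E^c$ contributes at most $1$ to the expectation. By (6) and (10),
$$\mathbb ER_T(u)\le\frac\lambda2+\frac{16mT}\lambda+53\Gamma\sqrt{\frac T\lambda}+\frac{64B^2T}{\lambda^2}+1 .$$
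The five terms are at most $\sqrt{8mT}+4Q$, $\sqrt{8mT}$, $19Q$, $Q$ and $Q$, respectively. This proves the first bound. The second follows from Young's inequality, since $Q=(\sqrt{mT})^{2/3}(\Gamma^2/m)^{1/3}$. ∎

### B.2 Proof of Corollary 4.2

First run Algorithm 1 with $B$ computed from $\mu_0$ and any $\omega\in[1,1/\mu_0]$ fixed before the run. Put $\varepsilon=|\mu\omega-1|$. Lemma 3.1 remains valid for this larger $B$, and the preceding proof used $\omega=1/\mu$ only in (6) and (9).

By Lemma 3.1(ii), the bound (6) grows by at most $8m\varepsilon T/\lambda\le\varepsilon^2T+m$.

For (9), write $e_t=e^0_t+e^1_t$, where $e_t^1=0$ for $t\le s$ and
$$e^1_{t+1}=(1-\mu)e^1_t+(\mu\omega-1)\delta_t .$$
Then $\|e_t^1\|_{A_k}\le2|\omega-1/\mu|/\sqrt\lambda\le\kappa\min\{1,\varepsilon\}$. The other part satisfies $\mathbb E[e^0_{t+1}\mid\mathcal F_{t-1}]=(1-\mu)e_t^0$ and $\mathbb E\|e_t^0\|_{A_k}^2\le4\kappa^2$. Apply the argument for (9) to $e^0$ and the triangle inequality to $e^1$. The right side of (9) becomes $40KB+2K^2\varepsilon^2$. The expected regret is therefore $O(\sqrt{mT}+Q+\varepsilon^2T)$. The proof allows any feasible initial stock.

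Now restart on epochs of lengths $T_j=2^j$, $j\ge2$, truncating the last. An epoch of at most four rounds costs at most $4$ under any feasible play. In each later epoch use $\omega=1/\max\{\hat\mu,\mu_0\}$, where $\hat\mu$ is the shock frequency in the preceding epoch. Then
$$\mathbb E\varepsilon^2\le\mathbb E(\hat\mu-\mu)^2/\mu_0^2\le1/(\mu_0^2T_j).$$
Apply the bound above conditionally on the past and sum over epochs. The total is $O(\sqrt{mT}+Q+\mu_0^{-2}\log T)=O(\sqrt{mT}+\Gamma^2)$. ∎

### B.3 Proof of Theorem 4.3

For $k\le n/2$, let $\mathcal Y_k$ consist of the $y\in\mathbb R_+^n$ with $y_{2j-1}+y_{2j}=1/\sqrt{2k}$ for $j\le k$ and all other coordinates zero. Its diameter is $1$. The function $\phi_j(y)=(y_{2j-1}-y_{2j})/\sqrt2$ has a unit gradient and ranges over $[-\frac1{2\sqrt k},\frac1{2\sqrt k}]$.

Take i.i.d. Bernoulli$(\mu)$ shocks, $d_t=\rho\xi_t(1,\dots,1)$ and $x_{t+1}=(y_t-d_t)^+$. Without a shock, $y_{t+1}=y_t$ is forced. With a shock, each $\phi_j$ changes by at most $\sqrt2\rho$.

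In a block of $H\le1/\mu$ consecutive rounds, call a round *frozen* if no earlier round of the block has a shock. All frozen rounds use the block's first action. Their expected number is
$$\sum_{i=0}^{H-1}(1-\mu)^i\ge H/2. \tag{13}$$
We force the three terms separately. The construction for the largest one proves the theorem. Losses not specified below are zero.

**Dependence range.** Use $\mathcal Y_1$ and $L=\lfloor T/m\rfloor$ blocks of length $m$. Put $\varepsilon=1/(4\sqrt L)$. In environment $\theta\in\{\pm1\}$, block $j$ begins by drawing an independent sign $\sigma_j$ of mean $\theta\varepsilon$. The loss on its frozen rounds is $\sigma_j\phi_1$. Each loss depends only on randomness from its own block, so the range is $m$.

Let $U_j$ be the value of $\phi_1$ at the first action of block $j$. It is independent of $\sigma_j$ and of the block's shocks. Against the comparator $u_\theta$ with $\phi_1(u_\theta)=-\theta/2$, (13) gives
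$$\mathbb E_\theta R_T(u_\theta)\ge\frac{m\varepsilon}2\sum_{j=1}^L\Big(\frac12+\theta\,\mathbb E_\theta U_j\Big).$$
The two sign sequences have Kullback–Leibler divergence $L\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3/16$. By Pinsker's inequality, $|\mathbb E_+U_j-\mathbb E_-U_j|\le1/2$. Averaging over $\theta$ gives regret at least $m\varepsilon L/8\ge\sqrt{mT}/46$.

**Dimension.** Use $\mathcal Y_k$ with $k=\min\{\lfloor n/2\rfloor,\lfloor\mu T\rfloor\}$, and $k$ blocks of length $H=\lfloor1/\mu\rfloor$. Draw independent uniform signs in advance, and use the loss $\sigma_j\phi_j$ throughout block $j$. A single comparator minimizes all these losses, so no round has negative regret.

The first action of block $j$ is independent of $\sigma_j$. Each frozen round therefore costs $1/(2\sqrt k)$ on average. By (13), the total is at least $H\sqrt k/4=\Omega(\sqrt{\min\{n,\mu T\}}/\mu)$. Some fixed sign vector attains this average, and its losses are deterministic.

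**Shock size.** Use $\mathcal Y_1$ and the constant loss $\sigma\phi_1$. Choose the sign $\sigma$ so that the first action has nonnegative expected loss. The expected regret in round $t$ is nonnegative and at least $\frac12-\sqrt2\rho\mu(t-1)$. The total is at least $\frac14\min\{T,1/(6\rho\mu)\}$. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

Assume $T\ge1/\mu$, since otherwise $R_T(u)\le T\le Z$. We use a standard consequence of the logarithmic Sobolev inequality and Herbst's argument (see Bobkov and Ledoux, 2000). Suppose $p$ has density proportional to $e^{-V}$ on a convex set, where $V$ is $\gamma$-strongly convex. Then every $1$-Lipschitz $f$ satisfies
$$p\big(e^{\theta(f-p(f))}\big)\le e^{\theta^2/(2\gamma)}\qquad\text{for all }\theta\in\mathbb R. \tag{14}$$
In particular, $\operatorname{Var}_pf\le1/\gamma$, and $f-p(f)$ exceeds $x>0$ with probability at most $e^{-\gamma x^2/2}$. Here $\gamma=\beta\lambda$.

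**The target moves slowly.** For a signed measure $\nu$ of total mass zero, let $\|\nu\|_{\mathrm L}$ be the supremum of $\nu(f)$ over $1$-Lipschitz $f$. Consider the path $p^\theta\propto e^{-\theta\beta\ell_t}p_t$ for $\theta\in[0,1]$. The derivative of $p^\theta(f)$ is $-\beta\operatorname{Cov}_{p^\theta}(f,\ell_t)$, which is at most $1/\lambda$ in absolute value. Hence $\|p_{t+1}-p_t\|_{\mathrm L}\le1/\lambda$.

**The overshoot is almost a probability measure.** Let $t\ge2$ and $f=\ell_{t-1}-p_{t-1}(\ell_{t-1})$. By (14),
$$dp_t/dp_{t-1}\ge e^{-\beta f-\beta/(2\lambda)}\ge e^{-\beta f-\mu/2}.$$
This is at least $1-\mu$ outside the set $\{\beta f>\mu/2\}$, whose $p_{t-1}$-measure is at most $e^{-\lambda\mu^2/(8\beta)}=T^{-2}$. Thus $\pi_t=(p_t-(1-\mu)p_{t-1})/\mu$ has total mass $1$ and negative mass at most $1/T$. The same is true of $\pi_1=p_1$. The normalized positive part $\hat\pi_t$ therefore satisfies
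$$\hat\pi_t\le p_t/\mu,\qquad|\hat\pi_t(\psi)-\pi_t(\psi)|\le2/T\quad\text{whenever }|\psi|\le1. \tag{15}$$

**Feasibility.** Condition on the environment. By (14) and (15), a draw from $\hat\pi_t$ is within $\rho/3$ of the mean of $p_t$ in every coordinate, except with probability at most
$$(2n/\mu)\,e^{-\beta\lambda\rho^2/18}\le T^{-2}.$$
Here we used $\beta\lambda\rho^2\ge100\log(nT)$. On $\mathcal E$, the means associated with consecutive draws differ by at most $B/\lambda\le\rho/3$.

So with probability at least $1-2/T$, we have $\|v_{t+1}-v_t\|_\infty\le\rho\xi_t$ for all $t<T$. Then $v_{t+1}\succeq(v_t-d_t)^+$, and by induction $y_t=v_t$ throughout. Replacing $y_t$ by $v_t$ thus changes the expected regret by at most $2$.

**Regret.** Let $W_t$ be given by rule (2) for the targets $p_t$, with $s=1$ and $\omega=1/\mu$, and let $e_t=W_t-p_{t-1}$. Given the environment, the law of $v_t$ is the normalized positive part of $W_t$. With $r_t=\ell_t-\ell_t(u)$, (15) gives $\mathbb Er_t(v_t)\le\mathbb EW_t(r_t)+2/T$. Write
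$$W_t-p_{t+1}=e_{t-m+1}+(W_t-W_{t-m+1})+(p_{t-m}-p_{t+1}).$$

By Assumption 2.3, $\mathbb E\,e_{t-m+1}(r_t)=\mathbb E\,e_{t-m+1}(\bar r_t)$ for a nonrandom function $\bar r_t$. This is zero by Lemma 3.1(i). By Lemma 3.1(ii) in the norm $\|\cdot\|_{\mathrm L}$, the other two terms contribute at most $(3(m-1)+m+1)/\lambda\le4m/\lambda$.

Jensen's inequality gives $\beta\,p_{t+1}(r_t)\le\log p_{t+1}(e^{\beta r_t})=-\log p_t(e^{-\beta r_t})$. Telescoping,
$$\sum_tp_{t+1}(r_t)\le-\frac1\beta\log p_1\big(e^{-\beta\sum_tr_t}\big)\le1+\frac\lambda2+\frac{n\log T}\beta .$$
For the last inequality, restrict the integral to $(1-1/T)u+\mathcal Y/T$. On this set $\sum_tr_t\le1$, and its $p_1$-measure is at least $T^{-n}e^{-\beta\lambda/2}$. Altogether, since $Z\ge2$,
$$\mathbb ER_T(u)\le\frac\lambda2+\frac{4mT}\lambda+\frac{16n\log^2T}{\lambda\mu^2}+5\le3\sqrt{mT}+23Z .\qquad∎$$

**Proof of Corollary 4.5.** The lower bound is Theorem 4.3, and regret never exceeds $GDT$. If $n\le\mu T$, apply Theorem 4.4. Otherwise apply Theorem 4.7 of Pineci and Xu (2026) with the Euclidean regularizer and failure probability $1/T$. Under UPPD, it gives expected regret $O\big(GD(\sqrt{BT}+BD/\rho)\big)$. Finally, the gradient of a linear loss determines the loss. ∎

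### B.5 Proof of Proposition 4.6

Use $\mathcal Y_1$ from Appendix B.3 with $\rho=1$, so that a shock empties the stock. Identify points with $\phi_1\in[-\frac12,\frac12]$, and assume by symmetry that $z_1\ge0$. Under the constant gradient $1$, we have $y_t\ge z_t\ge-\eta(t-1)$. The regret is then at least $\frac14\min\{T,1/(4\eta)\}$.

For a second sequence, let $H=\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$. Alternate $2H$ gradients equal to $1$ with $2H$ equal to $-1$, for $T'=4H\lfloor T/(4H)\rfloor\ge T/2$ rounds. Use zero losses afterwards. Since $2H\eta\le1/2$, the target is never clipped, and it ends at $z_1$. Hence $\sum_tg_t(z_t-z_1)=\eta T'/2$.

Put $f_t=\mathbb Ey_t-z_{t+1}$ and $f_0=0$. From $\mathbb Ey_{t+1}=(1-\mu)\mathbb Ey_t+\mu z_{t+1}$ we obtain
$$\mathbb Ey_t-z_t=(1-\mu)f_{t-1},\qquad f_t=(1-\mu)f_{t-1}+\eta g_t .$$
Squaring the second identity and summing gives
$$2\eta\,\mathbb ER_T(z_1)=\sum_{t\le T'}\big(f_t^2-(1-\mu)^2f_{t-1}^2\big)\ge\mu\sum_{t\le T'}f_t^2 .$$

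In each run of $2H$ equal gradients, pair each of the first $H$ rounds $t$ with $t+H$. By (13), $|f_{t+H}-(1-\mu)^Hf_t|\ge\eta H/2$, so $f_t^2+f_{t+H}^2\ge\eta^2H^2/8$. Thus
$$\mathbb ER_T(z_1)\ge\frac{\mu\eta H^2T'}{32}\ge\frac{\eta T}{1024\mu}.$$
The larger of the two lower bounds is at least $\sqrt{T/\mu}/128$. ∎

### B.6 Proof of Proposition 4.7

Take the instance of Pineci and Xu (2026, Theorem 4.2) with rate $\mu'=2\mu/(1+\mu)\in[\mu,2\mu]$. Its shocks are i.i.d. Bernoulli$(\mu')$. Its loss is one of the two coordinate functions, drawn uniformly at the start and redrawn after each shock. They prove that every algorithm has expected regret $\Omega(\sqrt{T/\mu'})$ against the best level in hindsight.

Condition on the entire loss sequence. The shocks remain independent. For $t<T$, a shock is certain if $\ell_{t+1}\ne\ell_t$, and otherwise it has probability
$$\frac{\mu'/2}{1-\mu'/2}=\mu .$$
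A shock in round $T$ still has probability $\mu'\ge\mu$. The instance is therefore a mixture of environments of the stated form, and one of them forces at least the average regret. ∎
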